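# Pruning a ReLU Layer on Gaussian Noise Preserves It on Every Light-Tailed, Non-Degenerate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed network is fitted on one distribution and then used on others. Chee et al. observed that pruning with an interpolative decomposition can preserve a class that is missing from the pruning set, but their theory requires the pruning and test distributions to agree. We prove guarantees without this requirement. Call a test distribution *regular* if its marginals have exponential tails on the scale of a covariance $\Sigma$ and no pre-activation concentrates at zero. Replace a ReLU layer by $k$ neurons, and let $\mathcal E$ be the second moment matrix of the error on Gaussian noise with covariance $\Sigma$. Biases count as an input coordinate that also receives noise. On every regular distribution the mean squared error is then at most $\operatorname{tr}\mathcal E+k\|\mathcal E\|_2$, up to regularity constants and a polylogarithmic factor. Neither the input dimension nor a density ratio appears. A deterministic algorithm therefore keeps $O(k)$ neurons and matches, up to the same factors, the best rank-$k$ error on noise, on all regular distributions at once. For bias-free layers no rank-$k$ approximation can have a smaller worst-case error than this benchmark. We also treat arbitrary bounded pruning data, with a polynomial loss, when pruning and test inputs carry Gaussian noise and every neuron is seen near its kink.

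## 1 Introduction

Chee, Renz, Damle and De Sa [1] argue that compression should preserve a model's decisions, retain its structure and avoid fine tuning. Their method computes an interpolative decomposition (ID) of a layer's activations on unlabeled data. It keeps some neurons, expresses the others as linear combinations of them, and folds the coefficients into the next layer. In one experiment they withhold an entire CIFAR-10 class from the pruning set and halve the FLOPs. Accuracy on that class falls by only a few percent. They list the absence of a theory for unequal pruning and test distributions among their limitations.

The usual tools do not supply one. In high dimension even $N(0,I)$ and $N(0,2I)$ are nearly singular, so a change of measure costs a factor exponential in the dimension. An ID also fits a linear regression among highly correlated features, and such regressions can extrapolate very badly.

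We show that ReLU features are an exception. Approximate linear relations among ReLU neurons that hold on Gaussian noise also hold on a large class of other distributions. These may be multimodal, non-Gaussian or supported on low-dimensional sets. The main step compares the covariance of the activations under the two distributions. The comparison can be poor in individual directions, but its average over the effective dimension of the layer is polylogarithmic. An ID with small spectral error needs only this average.

The contributions are as follows.

**A guarantee under distribution shift.** For any replacement of a ReLU layer by $k$ ReLU neurons, the error on Gaussian noise controls the error on every regular distribution (Theorem 4.1). The weights are arbitrary, and the width and weight norms enter the comparison only through a logarithm.

**One pruned layer for all regular distributions.** An ID computed from the weights and $\Sigma$ is minimax optimal for every bias-free layer, up to a constant factor in width and, in error, the regularity constants and a polylogarithmic factor (Theorem 4.2). It applies layer by layer to deep networks whose hidden states are regular (Corollary 5.1).

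**Extrapolation of shallow networks.** Suppose two one-hidden-layer ReLU networks have $m$ neurons in total. Their squared distance grows by a factor $\widetilde O(m)$ at most from Gaussian noise to a regular distribution, and the factor $m$ is necessary (Corollary 4.6, Section 7).

**Real pruning data.** For arbitrary bounded data with added Gaussian noise, a polynomial bound holds if each neuron is seen near its kink (Theorem 6.1).

## 2 Related Work

Spectral pruning [2], the ID method [1] and randomized greedy pruning [3] control the error on the distribution used for pruning. Data-free merging of similar neurons goes back at least to [4]. Coresets [5] give guarantees for arbitrary inputs, with errors governed by weight magnitudes rather than by the spectrum of the activations. Wang, Wang and Ziyin [6] obtain uniform guarantees for analytic activations, with widths exponential in the effective input dimension. They leave ReLU open.

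Guarantees under covariate shift commonly assume a bounded density ratio or a bounded moment of it [7]. Kalavasis, Zadik and Zampetakis [8] go further for polynomials, with constants that involve a reverse density ratio and grow exponentially with the degree. Dong and Ma [9] obtain uniform recovery for Gaussian random fields. We know of no earlier dimension-free transfer inequality for arbitrary ReLU layers.

Our proofs use several existing ideas. Bounding a trace by a rank and a Frobenius norm is the device behind the lower bounds of Vybíral [10] and Khare [11] for Schur products. Lemma 4.4 extends it to effective dimension, using the majorization theorem of Bapat and Sunder [12]. Lemma 4.5 is a Whitney-type decomposition with random partitions, in the spirit of [13], and uses the standard coherent states and annihilation operator of Fock space. Neurons are selected with the sparsification theorem of [14], which builds on [15]. Theorem 6.1 uses restriction to random lines and clustering of neurons, both familiar from learning algorithms for ReLU networks [16, 17].

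## 3 Pruning and test distributions

Let $g(z)=\max(z,0)$, and consider a layer $\phi(x)=g(W^\top x)$ with $W\in\mathbb R^{d\times m}$. Biases are included by appending a constant coordinate to the test inputs. For a distribution $Q$ write $K_Q=\mathbb E_Q\,\phi\phi^\top$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

Fix a positive definite $\Sigma$ and let $\|u\|_\Sigma^2=u^\top\Sigma u$. Except in Section 6, the pruning distribution is $P=N(0,\Sigma)$. In particular, the bias coordinate is random under $P$. No sampling is needed, because $K_P$ is the arc-cosine kernel [18]. If $a_j=\|w_j\|_\Sigma$ and $\tau=w_i^\top\Sigma w_j/(a_ia_j)$, then

$$
(K_P)_{ij}=a_ia_j\Big(\frac\tau4+\frac{\sqrt{1-\tau^2}+\tau\arcsin\tau}{2\pi}\Big)
=a_ia_j\Big(\frac\tau4+\frac1{2\pi}\sum_{p\ge0}\frac{\binom{2p}{p}\tau^{2p}}{4^p(2p-1)^2}\Big).
\tag{1}
$$

**Definition 3.1 (Regular distribution).** A distribution $Q$ is $(\kappa,\rho)$-*regular* for a collection of neurons if, for all $t>0$,

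$$
Q\big(|u^\top x|>t\kappa\|u\|_\Sigma\big)\le2e^{-t}\quad\text{for every }u\in\mathbb R^d,
\tag{2}
$$

$$
Q\big(|w^\top x|\le t\|w\|_\Sigma\big)\le\rho t\quad\text{for every nonzero neuron }w\text{ in the collection}.
\tag{3}
$$

**Remarks 3.2.** The Gaussian $P$ is $(1,1)$-regular. A log-concave $Q$ is $(Cs,2/v)$-regular if $\mathbb E_Qxx^\top\preceq s^2\Sigma$ and every neuron has $\operatorname{Var}_Q(w^\top x)\ge v^2\|w\|_\Sigma^2$. Mixtures of $(\kappa,\rho)$-regular distributions are $(\kappa,\rho)$-regular. Both conditions concern one-dimensional marginals, so $Q$ need not have a density.

For a positive semidefinite $K$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define the spectral tail and the effective dimension by

$$
\tau_k(K)=\sum_{i>k}\lambda_i,\qquad
N_\lambda(K)=\sum_i\min\Big(1,\frac{\lambda_i}{\lambda}\Big)\le k+\frac{\tau_k(K)}\lambda .
$$

## 4 Pruning with Gaussian noise

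A compressed layer has the form $\widehat\phi(x)=T^\top g(\widehat W^\top x)$, where $\widehat W\in\mathbb R^{d\times k}$, $T\in\mathbb R^{k\times m}$ and $1\le k\le m$. The matrix $T$ is absorbed into the next layer. An ID has $\widehat W=W_{:,\mathcal I}$, but the first result also allows new neurons. Let

$$
\mathcal E=\mathbb E_P(\phi-\widehat\phi)(\phi-\widehat\phi)^\top,\qquad
\Xi=\|\Sigma^{1/2}W\|_F^2+\|T\|_2^2\,\|\Sigma^{1/2}\widehat W\|_F^2 .
$$

All proofs are in the appendix.

**Theorem 4.1 (Single layer).** *Suppose $\|\mathcal E\|_2\le\epsilon^2$ with $\epsilon>0$, and let $\ell=\log(em(1+\Xi/\epsilon^2))$. If $Q$ is $(\kappa,\rho)$-regular for the columns of $W$ and $\widehat W$, then*

$$
\mathbb E_Q\|\phi-\widehat\phi\|^2\le C\rho\kappa^3\ell^7\big(\operatorname{tr}\mathcal E+k\epsilon^2\big).
$$

Here $\operatorname{tr}\mathcal E$ is the error on the pruning distribution. For an ID of $K_P^{1/2}$, one can take $\epsilon$ to be the spectral norm of the residual, which is the quantity that pivoted QR is used to control in [1]. When that residual has stable rank at least $k$, the second term is no larger than the first. Formula (1) makes the bound computable for the output of any compression method.

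**Remarks.** If a pruning distribution $P'$ satisfies $P'\ge\alpha P$ as measures, its error matrix dominates $\alpha\mathcal E$. For a bias-free layer, a single Gaussian class $N(\mu,\Sigma')$ of weight $\pi$ in the pruning data suffices. One can then take $\alpha=\pi e^{-\mu^\top\Sigma'^{-1}\mu}/\sqrt2$ and some $\Sigma$ between $\Sigma'/2$ and $\Sigma'$, by halving the variance in the whitened direction of $\mu$. The test class may have weight zero.

Both terms in Theorem 4.1 can be made as small as the optimal low-rank error. We use the following result [14, Theorem 5]. If $\|A\|_2\le1$ and $\|A\|_F^2\le s$ with $s\ge1$, a deterministic polynomial-time algorithm finds a nonnegative diagonal $S$ with $O(s)$ nonzero entries such that $\|A^\top S^2A-A^\top A\|_2\le\frac12$.

> **Algorithm 1: Pruning a layer from its weights and $\Sigma$**
>
> 1. Compute $K_P$ by (1). Set $Z=K_P^{1/2}$ and $\lambda=\tau_k(K_P)/k$.
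> 2. Apply [14, Theorem 5] to $A=Z(K_P+\lambda I)^{-1/2}$. Let $\mathcal I$ be the support of $S$.
> 3. Keep the neurons in $\mathcal I$. Let $T$ be the rows of $S^2Z(ZS^2Z+\lambda I)^{-1}Z$ indexed by $\mathcal I$.

**Theorem 4.2 (Simultaneous guarantee).** *Suppose $k\ge1$ and $\tau_k(K_P)>0$, and let $\ell=\log(em\operatorname{tr}K_P/\tau_k(K_P))$. Algorithm 1 keeps at most $Ck$ neurons. For all $\kappa,\rho$ and every $Q$ that is $(\kappa,\rho)$-regular for the layer,*

$$
\mathbb E_Q\|\phi-T^\top\phi_{\mathcal I}\|^2\le C\rho\kappa^3\ell^7\,\tau_k(K_P).
$$

*Conversely, let the layer be bias-free and let $\kappa,\rho\ge1$. Every approximation of $\phi$ with values in a fixed $k$-dimensional subspace has error at least $\tau_k(K_P)$ on some $(\kappa,\rho)$-regular distribution.*

The converse covers retrained layers and SVD truncation. Thus the spectrum of one explicit matrix describes how far a given bias-free layer can be compressed if it must work on all regular distributions. If $\tau_k(K_P)=0$, an ordinary ID with at most $k$ neurons is exact on all inputs, by continuity.

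### 4.1 A transfer inequality for the activations

Both theorems follow from one inequality.

**Theorem 4.3 (Transfer inequality).** *Let $Q$ be $(\kappa,\rho)$-regular for a ReLU layer with $m$ neurons. For every $\lambda>0$,*

$$
\operatorname{tr}\big((K_P+\lambda I)^{-1}K_Q\big)\le C\rho\kappa^3\ell^7\,N_\lambda(K_P),
\qquad \ell=\log\big(em(1+\operatorname{tr}K_P/\lambda)\big).
$$

When $Q=P$, the left side lies between $N_\lambda(K_P)/2$ and $N_\lambda(K_P)$. The theorem says that a regular shift barely increases it.

To state the two ingredients, change coordinates so that $\Sigma=I$ and discard zero neurons. Write $w_j=a_jv_j$ with $\|v_j\|=1$. Identify the hyperplane of neuron $j$ with the matrix $z_j=v_jv_j^\top/\sqrt2$, and let

$$
\theta_{ij}=\|z_i-z_j\|_F=\sqrt{1-\langle v_i,v_j\rangle^2}.
$$

Let $H=L^2(Q)$. For $f=(f_1,\dots,f_m)\in H^m$ define the norm

$$
[\![f]\!]^2=\sum_{i,j}\big((K_P+\lambda I)^{-1}\big)_{ij}\,a_ia_j\langle f_i,f_j\rangle .
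$$

Theorem 4.3 bounds this norm for $f_j=g(v_j^\top x)$.

A second quantity measures the size of $f$ at resolution $t^{-1/2}$. Choose unit vectors $b_j$ in a real Hilbert space $E$ with $\langle b_i,b_j\rangle=e^{-t\theta_{ij}^2}$. Let $\|f\|_t$ be the least norm of an operator $O:E\to H\otimes E$ such that

$$
\langle y,f_j\rangle=\langle y\otimes b_j,\,Ob_j\rangle\qquad\text{for all }y\in H\text{ and all }j.
\tag{4}
$$

Set $\|f\|_t=\infty$ if there is no such operator. The value does not depend on the choice of the $b_j$, since $O$ can be compressed to their span.

**Lemma 4.4.** *For $t\ge1$ and $f\in H^m$, we have $[\![f]\!]^2\le Ct^{3/2}\|f\|_t^2\,N_\lambda(K_P)$.*

**Lemma 4.5.** *Let $\beta^2=\rho\kappa^3\ell^3$ and $n_0=\lceil2\ell\rceil$. There is a decomposition*

$$
g(v_j^\top x)=f^{(0)}_j+\sum_{n=1}^{n_0}f_j^{(n)}+e_j
$$

*with the following properties.*

1. *$f_j^{(0)}$ is the sum of a linear function of $v_j$ and a linear function of $z_j$, both of operator norm at most $C\kappa$.*
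2. *$\|f^{(n)}\|_{2\cdot4^n}\le C\beta\ell^{3/4}2^{-3n/2}$ for $1\le n\le n_0$.*
3. *$\|e_j\|\le C\beta\ell e^{-\ell}$ for every $j$.*

The exponents in the two lemmas cancel, and both come from the kink of the ReLU. Linearizing a neuron over an angle $\theta$ causes an error of size $\theta$ on a wedge of probability about $\theta$. This costs at most about $\theta^{3/2}$ under any regular distribution. Lemma 4.4 says that Gaussian noise detects differences at this same scale.

### 4.2 Two consequences

The first consequence applies to the difference of any two shallow networks, however they were obtained.

**Corollary 4.6 (Extrapolation).** *Let $h(x)=\sum_{j=1}^mc_jg(w_j^\top x)$ and $V=\sum_j|c_j|\|w_j\|_\Sigma$. If $\mathbb E_Ph^2\le\epsilon^2$ with $\epsilon>0$, and $Q$ is $(\kappa,\rho)$-regular for the $w_j$, then*

$$
\mathbb E_Qh^2\le C\rho\kappa^3\,m\,\epsilon^2\log^7\big(em(1+V/\epsilon)\big).
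$$

The second removes condition (3), at the cost of a smaller exponent.

**Corollary 4.7.** *In the notation of Theorem 4.1, let $\Delta=\operatorname{tr}\mathcal E+k\epsilon^2$. If $Q$ satisfies only (2), then*

$$
\mathbb E_Q\|\phi-\widehat\phi\|^2\le C\kappa^2\ell^7\Delta^{2/3}\,\Xi^{1/3}.
$$

*In particular, this bounds the squared error at every single input $x$, with $\kappa=2\|\Sigma^{-1/2}x\|$.*

## 5 Convolutional and deep networks

A convolution followed by a ReLU applies one fully connected layer to every patch. The results above therefore apply to channel pruning, with $Q$ the distribution of a random patch.

For a deep network let $h_0=x$, $h_l=g(W_l^\top h_{l-1})$ and $F(x)=U^\top h_L$, appending constant coordinates where there are biases. Choose a covariance $\Sigma_l$ for the input of layer $l$, and run Algorithm 1 on that layer with rank $k_l$. Folding each $T_l$ into the following weights gives a dense network $\widehat F$ of the same depth, with at most $Ck_l$ neurons in layer $l$.

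**Corollary 5.1.** *Let $\tau^{(l)}>0$ and $\ell_l$ be the spectral tail and logarithm of Theorem 4.2 for layer $l$. Let $\Lambda_l$ be the Lipschitz constant of its replacement $h\mapsto T_l^\top g((W_l)_{:,\mathcal I_l}^\top h)$. Suppose that, under $x\sim Q$, each $h_{l-1}(x)$ is $(\kappa,\rho)$-regular for layer $l$ with respect to $\Sigma_l$. Then*

$$
\big(\mathbb E_Q\|F-\widehat F\|^2\big)^{1/2}\le\|U\|_2\sum_{l=1}^L\Lambda_{l+1}\cdots\Lambda_L\,\big(C\rho\kappa^3\ell_l^7\tau^{(l)}\big)^{1/2}.
$$

The price of the shift is paid once in each summand and does not compound with depth. An output bound also controls decisions. By Markov's inequality, the predicted classes differ with probability at most $Q(\text{margin of }F\le\gamma)+2\gamma^{-2}\mathbb E_Q\|F-\widehat F\|^2$.

## 6 Pruning with real data

We now allow arbitrary pruning data and leave the biases fixed. Some condition is needed, because a neuron that never switches on the pruning set reveals nothing about its kink. After adding noise to the inputs, seeing every kink is enough.

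**Theorem 6.1.** *Let $\phi_j(x)=g(w_j^\top x+b_j)$ with $\|w_j\|=1$, for $j=1,\dots,m$. Let $P_0,Q_0$ be any distributions on the ball of radius $R$ about the origin. Let $P,Q$ be their convolutions with $N(0,r^2I)$, where $0<r\le R$. If*

$$
P_0\big(|w_j^\top x+b_j|\le r\big)\ge\alpha>0\qquad\text{for every }j,
$$

*then $K_Q\preceq\alpha^{-1}(2mR/r)^C\,K_P$.*

Every ID therefore has error on $Q$ at most this factor times its error on $P$. The supports of $P_0$ and $Q_0$ may be disjoint, and the size of the interpolation matrix plays no role. The hypothesis can be estimated from the pruning set. Neurons that fail it can be kept and left out of the ID.

## 7 Examples

These examples show which parts of the results are necessary. All use $\Sigma=I$.

**The factors $k$ and $m$.** Let $k$ be even and $h=\sum_{i\le k/2}g(x_i)-\sum_{i>k/2}g(x_i)$. Then $\mathbb E_Ph^2\le k/2$. Let $Q$ double the first $k/2$ coordinates of a standard Gaussian. It is $(2,1)$-regular, and $\mathbb E_Qh^2\ge(\mathbb E_Qh)^2=k^2/(8\pi)$. Hence Corollary 4.6 is sharp in $m$ up to logarithms. Taking $W=\widehat W=I$ and adding $h$ to one output coordinate shows that the term $k\epsilon^2$ in Theorem 4.1 is needed.

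**The factor $\rho\kappa^3$.** Let $\rho\kappa\ge8$, $\theta=1/(\rho\kappa)$ and

$$
h=g(x_1+\theta x_2)+g(x_1-\theta x_2)-2g(x_1)=g(\theta|x_2|-|x_1|).
$$

Then $\mathbb E_Ph^2\le\theta^3$. Under $Q$ let $x_2=\kappa/2$ and let $x_1$ be uniform on $[-2/\rho,2/\rho]$. This $Q$ is $(\kappa,\rho)$-regular, and $\mathbb E_Qh^2=\rho\kappa^3\theta^3/48$.

**Noise at the input alone is insufficient.** The second-layer neuron

$$
h=g\Big(\sum_{i\le k/2}|x_i|-\tfrac32\sum_{i>k/2}|x_i|\Big)
$$

has $\mathbb E_Ph^2\le Ce^{-ck}$ by Gaussian concentration. Under the distribution of the first example, $\mathbb E_Qh^2\ge ck^2$ by Jensen's inequality. This is why Section 5 uses a Gaussian at every layer.

**The bias coordinate must receive noise.** The neuron $g(x-B)$ has second moment at most $e^{-B^2/2}$ under $N(0,1)$, and $1/2$ under $N(B,1)$. For $B\ge1$ the latter distribution has $\kappa,\rho=O(B)$.

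## 8 Limitations and future work

The polylogarithmic guarantee is relative to the error on Gaussian noise. A layer may be much more compressible on one particular data set, although Theorem 4.2 shows that, for bias-free layers, this gain cannot hold on all regular distributions. Theorem 6.1 covers real data, but its exponent is not optimized. Neither theorem covers the unmodified deep-network experiment of [1], and the third example shows that doing so requires further assumptions. We have not optimized the power of $\ell$, treated other activations, or run experiments. A natural next question is which non-Gaussian pruning distributions satisfy Theorem 4.3.

## Appendix

### A Notation

Except in the last proof, $\Sigma=I$. The symbol $\circ$ denotes the entrywise product, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We have $\operatorname{tr}K_P=\frac12\sum_ja_j^2$.

Integrating (2) gives $\mathbb E_Q(u^\top x)^2\le4\kappa^2$ and $\mathbb E_Q(u^\top x)^4\le48\kappa^4$ for unit $u$. Comparing (2) and (3) on the event $|v_j^\top x|\le2\kappa$ gives $\rho\kappa\ge1/4$. Thus $\kappa\le2\beta$.

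The function $N_\lambda$ is the trace of an increasing concave function of its argument, so it is monotone and concave. Also $\operatorname{tr}((K+\lambda I)^{-1}K)\le N_\lambda(K)$.

### B Proofs

#### Proof of Lemma 4.4

Let $G_s=(e^{-s\theta_{ij}^2})$ and $K_s=(a_ia_je^{-s\theta_{ij}^2})$. For $y_1,\dots,y_m\in H$ let $Y=(\langle y_i,y_j\rangle)$. By Hilbert space duality,

$$
[\![f]\!]=\sup\Big\{\sum_ja_j\langle y_j,f_j\rangle:\ \langle Y,K_P+\lambda I\rangle\le1\Big\}.
\tag{5}
$$

*Step 1: one scale.* We claim that, for $s\ge t$ and $\nu>0$,

$$
\Big|\sum_ja_j\langle y_j,f_j\rangle\Big|^2\le\|f\|_t^2\;N_\nu(K_{2s})\,\langle Y,K_{2s}+\nu I\rangle .
\tag{6}
$$

Tensoring the $b_j$ with unit vectors of Gram matrix $G_{s-t}$ shows that $\|f\|_s\le\|f\|_t$. Take $b_j$ and $O$ as in (4) at scale $s$, and put $X=\sum_ja_j(y_j\otimes b_j)b_j^\top$. The sum in (6) equals $\langle X,O\rangle$, so its absolute value is at most $\|O\|\,\|X\|_{\rm nuc}$. Moreover, $\|X\|_F^2=\langle Y,K_{2s}\rangle$.

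The operator $D=\sum_ja_j^2b_jb_j^\top$ has the same nonzero eigenvalues as $K_s$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $\nu$. Then

$$
\|X\Pi\|_{\rm nuc}\le\sqrt{\operatorname{rank}\Pi}\;\|X\|_F,
$$

$$
\|X(I-\Pi)\|_{\rm nuc}\le\sum_j\|y_j\|\,a_j\|(I-\Pi)b_j\|\le\sqrt{\operatorname{tr}Y\cdot\operatorname{tr}(D(I-\Pi))}.
$$

Since $\operatorname{rank}\Pi+\operatorname{tr}(D(I-\Pi))/\nu=N_\nu(K_s)$, Cauchy–Schwarz gives

$$
\|X\|_{\rm nuc}^2\le N_\nu(K_s)\,\langle Y,K_{2s}+\nu I\rangle .
$$

Finally, $K_{2s}=K_s\circ G_s$ and $G_s$ is a correlation matrix. The map $A\mapsto A\circ G_s$ preserves positivity, the identity and the trace. The eigenvalues of $K_{2s}$ are therefore doubly stochastic averages of those of $K_s$ [12]. Concavity gives $N_\nu(K_s)\le N_\nu(K_{2s})$, proving (6).

*Step 2: the ReLU kernel contains every scale.* Let $\bar K=t^{-1}\int_t^{2t}K_{2s}\,ds$. With $\tau=\langle v_i,v_j\rangle$,

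$$
\bar K_{ij}=a_ia_j\sum_{p\ge0}\pi_p\tau^{2p},\qquad
\pi_p=\frac1t\int_t^{2t}e^{-2s}\frac{(2s)^p}{p!}\,ds .
$$

We always have $\pi_p\le1/(2t)$. For $p>30t$ we also have $\pi_p\le(4et/p)^p\le2^{-p}$. Hence $\pi_p\le Ct^{3/2}(1+p)^{-5/2}$.

The coefficient of $\tau^{2p}$ in (1) is at least $c(1+p)^{-5/2}$, and every matrix $(a_ia_j\langle v_i,v_j\rangle^p)$ is positive semidefinite. It follows that

$$
K_P\succeq\gamma\bar K,\qquad\gamma=ct^{-3/2}.
$$

*Step 3: averaging.* Set $\nu=\lambda/\gamma$, take square roots in (6), and average over $s\in[t,2t]$. By Cauchy–Schwarz and concavity of $N_\nu$, the left side of (6) is at most

$$
\|f\|_t^2\,N_\nu(\bar K)\,\langle Y,\bar K+\nu I\rangle
\le\gamma^{-1}\|f\|_t^2\,N_\lambda(K_P)\,\langle Y,K_P+\lambda I\rangle .
$$

Now apply (5). ∎

#### Two rules for $\|\cdot\|_t$

**Lemma B.1.** *(a) Let $q\in H$, and let $M$ be a linear map into $H$ from the $d\times d$ matrices with the Frobenius norm. Fix an index $i$ and an integer $N\ge1$. Then*

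$$
f_j=q+M(z_j-z_i)\cdot\Pr\big[\operatorname{Poisson}(2t\theta_{ij}^2)<N\big]
$$

*satisfies $\|f\|_t\le\|q\|+\|M\|\sqrt{N/(2t)}$.*

*(b) Let $\iota$ be a measurable map from matrices to a finite set, and suppose $\|f^{[i]}\|_t\le B$ for every $i$ in that set. If $\xi$ is a standard Gaussian matrix, then*

$$
f_j=\mathbb E\,f_j^{[\iota(z_j+s\xi)]}
$$

*satisfies $\|f\|_{t+1/(8s^2)}\le B$.*

*Proof.* (a) The operator $b\mapsto q\otimes b$ represents the constant term. For the other term put $u_j=\sqrt{2t}\,(z_j-z_i)$ and

$$
b_j=e^{-\|u_j\|^2/2}\bigoplus_{p\ge0}\frac{u_j^{\otimes p}}{\sqrt{p!}} .
$$

These vectors have Gram matrix $G_t$. Define an operator that multiplies the component of degree $p$ by $\sqrt p$ and splits off its first tensor factor, for $1\le p\le N$, and kills the other components. Its norm is at most $\sqrt N$. In the sense of (4) it represents

$$
u_j\,e^{-\|u_j\|^2}\sum_{p=1}^N\frac{\|u_j\|^{2(p-1)}}{(p-1)!}.
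$$

Apply $M/\sqrt{2t}$ to the first factor.

(b) Let $p_j$ be the density of $z_j+s\xi$. Then $\int\sqrt{p_ip_j}=e^{-\theta_{ij}^2/(8s^2)}$. Use the vectors $\sqrt{p_j}\otimes b_j\in L^2(dy;E)$, and act at the point $y$ by the operator that represents $f^{[\iota(y)]}$. The resulting operator has norm at most $B$ and represents $f$. ∎

#### Proof of Lemma 4.5

Since $g(z)=(z+|z|)/2$, it suffices to decompose $\Phi_j=|v_j^\top x|$.

*Step 1: local linear models.* Define linear maps from matrices to $H$ by

$$
M_i(z)=\sqrt2\,\operatorname{sign}(v_i^\top x)\;x^\top zv_i .
$$

Then $M_i(z_i)=\Phi_i$ and $\|M_i\|\le C\kappa$. We claim that, whenever $r\ge\max(\theta_{ij},e^{-4\ell})$,

$$
\|M_i-M_j\|\le C\beta r^{1/2},\qquad\|M_i(z_j)-\Phi_j\|\le C\beta r^{3/2}.
\tag{7}
$$

Nothing in (7) changes when $v_j$ is negated, so assume $\tau=\langle v_i,v_j\rangle\ge0$. Then $\|v_i-v_j\|\le\sqrt2\,\theta_{ij}$ and $1-\tau\le\theta_{ij}^2$. Let $\mathcal D$ be the event that $v_i^\top x$ and $v_j^\top x$ have different signs. On $\mathcal D$, both have absolute value at most $|(v_i-v_j)^\top x|$.

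Fix a unit vector $u$. Outside an event of probability $4e^{-8\ell}$, condition (2) gives $|u^\top x|\le8\kappa\ell$ and $|(v_i-v_j)^\top x|\le8\sqrt2\,\kappa\ell r$. Use (3) outside that event and Cauchy–Schwarz on it. This gives

$$
\mathbb E_Q\big[(u^\top x)^2\mathbf 1_{\mathcal D}\big]\le C\kappa^2\ell^2\cdot\rho\kappa\ell r+C\kappa^2e^{-4\ell}\le C\beta^2r .
\tag{8}
$$

Pointwise we have

$$
|M_i(z)-M_j(z)|\le2\sqrt2\,|x^\top zv_i|\,\mathbf 1_{\mathcal D}+\sqrt2\,|x^\top z(v_i-v_j)|,
$$

$$
|M_i(z_j)-\Phi_j|\le(1-\tau)|v_j^\top x|+2|(v_i-v_j)^\top x|\,\mathbf 1_{\mathcal D}.
$$

Together with (8) and $\theta_{ij}\le\min(1,r)$, these prove (7).

*Step 2: choosing a model from a noisy observation.* Put $r_n=4\sqrt\ell\,2^{-n}$. Since $n_0\le3\ell$, we have $r_n\ge e^{-4\ell}$ for $n\le n_0$.

Given $j$ and $n\ge1$, let $I_n$ index the point of $\{z_1,\dots,z_m\}$ nearest to $z_j+2^{-n}\xi_n$. The $\xi_n$ are independent standard Gaussian matrices, and ties are broken by index. Set $I_0=1$. A one-dimensional Gaussian tail bound gives $\Pr[I_n=i]\le\exp(-4^n\theta_{ij}^2/8)$. Therefore

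$$
\Pr[\theta_{I_n,j}>r_n]\le me^{-2\ell}\le e^{-\ell}.
\tag{9}
$$

This also holds for $n=0$, because $r_0\ge1$.

Let $\Phi_j^{(n)}=\mathbb E\,M_{I_n}(z_j)$. The initial term $\Phi_j^{(0)}=M_1(z_j)$ is linear in $z_j$, as property 1 requires. By (7), (9) and $2^{-n_0}\le e^{-\ell}$,

$$
\|\Phi_j-\Phi_j^{(n_0)}\|\le C\beta r_{n_0}^{3/2}+C\kappa e^{-\ell}\le C\beta\ell e^{-\ell}.
\tag{10}
$$

*Step 3: successive differences.* Fix $1\le n\le n_0$, and put $t=4^n$ and $N=\lceil48\ell\rceil$. For a pair $(i,i')$ with $\theta_{ii'}\le3r_n$, let $M=M_i-M_{i'}$ and

$$
f_j^{[i,i']}=M(z_i)+M(z_j-z_i)\cdot\Pr\big[\operatorname{Poisson}(2t\theta_{ij}^2)<N\big].
$$

For other pairs let $f^{[i,i']}=0$. By (7) and Lemma B.1(a),

$$
\|f^{[i,i']}\|_t\le C\beta r_n^{3/2}+C\beta r_n^{1/2}\sqrt\ell\,2^{-n}\le C\beta r_n^{3/2}.
$$

Define $f_j^{(n)}=\mathbb E\,f_j^{[I_n,I_{n-1}]}$. Two applications of Lemma B.1(b) give the same bound for $f^{(n)}$ at scale $(1+\frac18+\frac1{32})4^n$, and hence at scale $2\cdot4^n$. This is property 2.

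It remains to compare $f^{(n)}$ with $\Phi^{(n)}-\Phi^{(n-1)}$. By (9), with probability at least $1-2e^{-\ell}$ we have $\theta_{I_n,j}\le r_n$ and $\theta_{I_{n-1},j}\le2r_n$. On this event the pair is within distance $3r_n$, and the Poisson mean is at most $32\ell$. The Poisson probability then differs from $1$ by at most $e^{32\ell}2^{-N}\le e^{-\ell}$. On the complementary event, every term has norm at most $C\kappa$. Thus

$$
\big\|f_j^{(n)}-(\Phi_j^{(n)}-\Phi_j^{(n-1)})\big\|\le C\kappa e^{-\ell}.
$$

Summing over $n$ and using (10) proves property 3. ∎

#### Proof of Theorem 4.3

If $\lambda>\operatorname{tr}K_P$, the left side is at most

$$
\operatorname{tr}K_Q/\lambda\le8\kappa^2\operatorname{tr}K_P/\lambda=8\kappa^2N_\lambda(K_P).
$$

Otherwise $N_\lambda(K_P)\ge1$, and we bound the terms of Lemma 4.5 in turn.

The two parts of $f^{(0)}$, weighted by the $a_j$, have Gram matrices dominated by $C\kappa^2(a_ia_j\langle v_i,v_j\rangle^p)$ for $p=1$ and $p=2$. By (1), both are dominated by $C\kappa^2K_P$. Hence $[\![f^{(0)}]\!]\le C\kappa\sqrt{N_\lambda(K_P)}$.

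For $n\ge1$, Lemma 4.4 gives $[\![f^{(n)}]\!]\le C\beta\ell^{3/4}\sqrt{N_\lambda(K_P)}$. For the remainder,

$$
[\![e]\!]^2\le\frac{2\operatorname{tr}K_P}\lambda\max_j\|e_j\|^2\le C\beta^2\ell^2e^{-\ell}\le C\beta^2 .
$$

The triangle inequality over $O(\ell)$ terms bounds the trace by $C\beta^2\ell^{7/2}N_\lambda(K_P)$, which is at most $C\rho\kappa^3\ell^7N_\lambda(K_P)$. ∎

#### Proof of Theorem 4.1

By homogeneity, move the scalar $\|T\|_2$ into $\widehat W$. Then $\|T\|_2\le1$ and $\Xi=\|W\|_F^2+\|\widehat W\|_F^2$.

Let $\psi$ be the layer with weights $[W,\widehat W]$, and let $K'_P,K'_Q$ be its second moment matrices. Let $J$ be the matrix with $I$ stacked above $-T$. Then

$$
\phi-\widehat\phi=J^\top\psi,\qquad\|J\|_2^2\le2,\qquad J^\top K'_PJ=\mathcal E .
$$

The vector $(\widehat\phi,g(\widehat W^\top x))$ lies in a fixed subspace of dimension at most $k$. Its mean squared distance from $\psi$ under $P$ is $\operatorname{tr}\mathcal E$. Therefore $\tau_k(K'_P)\le\operatorname{tr}\mathcal E$. With $\lambda=\epsilon^2$, Theorem 4.3 gives

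$$
\begin{aligned}
\operatorname{tr}(J^\top K'_QJ)
&\le\|J^\top(K'_P+\lambda I)J\|_2\;\operatorname{tr}\big((K'_P+\lambda I)^{-1}K'_Q\big)\\
&\le3\epsilon^2\cdot C\rho\kappa^3\ell^7\big(k+\operatorname{tr}\mathcal E/\epsilon^2\big).\qquad∎
\end{aligned}
$$

#### Proof of Theorem 4.2

In Algorithm 1, $\|A\|_2\le1$ and $\|A\|_F^2\le N_\lambda(K_P)\le2k$. Thus $|\mathcal I|\le Ck$. The sparsification guarantee says that $B=ZS^2Z+\lambda I$ satisfies

$$
\tfrac12(K_P+\lambda I)\preceq B\preceq\tfrac32(K_P+\lambda I).
$$

The residual is $Z-Z_{:,\mathcal I}T=\lambda B^{-1}Z$. Since $B\succeq\lambda I$,

$$
\mathcal E=\lambda^2ZB^{-2}Z\preceq\lambda ZB^{-1}Z\preceq2\lambda K_P(K_P+\lambda I)^{-1}.
$$

Hence $\|\mathcal E\|_2\le2\lambda$ and $\operatorname{tr}\mathcal E\le4k\lambda$.

To bound the logarithm, absorb one factor of $S$ into the retained neurons. The remaining interpolation matrix has norm $\|SZB^{-1}Z\|_2\le\sqrt2$, and

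$$
\|WS\|_F^2=2\operatorname{tr}(ZS^2Z)\le3\operatorname{tr}K_P+m\lambda .
$$

Thus $\Xi/\lambda\le Cm\operatorname{tr}K_P/\tau_k(K_P)$. Apply Theorem 4.1 with $\epsilon^2=2\lambda$.

For the converse take $Q=P$. The least mean squared distance from $\phi$ to a $k$-dimensional subspace is $\tau_k(K_P)$. ∎

#### Proofs of the corollaries

*Corollary 4.6.* Absorb $|c_j|$ into $w_j$, so that the coefficients form a sign vector $s$. Take $\lambda=\epsilon^2/m$. Then

$$
s^\top K_Qs\le\operatorname{tr}\big((K_P+\lambda I)^{-1}K_Q\big)\cdot s^\top(K_P+\lambda I)s .
$$

The last factor is at most $2\epsilon^2$. Apply Theorem 4.3 with $N_\lambda(K_P)\le m$ and $\operatorname{tr}K_P\le V^2$. ∎

*Corollary 4.7.* The error is always at most $8\kappa^2\Xi$, so assume $\Delta\le\Xi$. Put $s=(\Delta/\Xi)^{1/3}$ and $x'=x+s\kappa\xi$, where $\xi$ is an independent standard Gaussian. The law of $x'$ is $(4\kappa,1/(s\kappa))$-regular. By Theorem 4.1 its mean squared error is at most $C\kappa^2\ell^7\Delta/s$. Since $g$ is $1$-Lipschitz, replacing $x$ by $x'$ changes $\phi-\widehat\phi$ by at most $2s^2\kappa^2\Xi$ in mean square. Add the two bounds. A point mass at $x$ satisfies (2) with $\kappa=2\|x\|$. ∎

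*Corollary 5.1.* Let $\widehat h_l$ be the output of the first $l$ replacement layers. Then

$$
\|h_l-\widehat h_l\|\le\|h_l-T_l^\top(h_l)_{\mathcal I_l}\|+\Lambda_l\|h_{l-1}-\widehat h_{l-1}\| .
$$

Take norms in $L^2(Q)$, apply Theorem 4.2 to the first term, and iterate. ∎

#### Proof of Theorem 6.1

Rescale so that $r=1$ and $R\ge1$. In this proof $\Gamma$ denotes a quantity bounded by $(2mR)^C$, and $\gamma_a=N(a,I)$.

For an affine function $A(x)=p^\top x+q$ let $\|A\|^2=\|p\|^2+q^2$. If $\|a\|\le R$, this norm is within a factor $CR$ of the norm in $L^2(\gamma_a)$. We also use the fact that a possibly degenerate Gaussian variable $X$ with $\mathbb EX^2=s^2>0$ satisfies

$$
\Pr[|X|\le\eta]\le C\eta/s.
\tag{11}
$$

Let $\zeta_j(x)=w_j^\top x+b_j$. The hypothesis gives $|b_j|\le R+1$, so $1\le\|\zeta_j\|\le3R$. Any linear combination of the neurons can be written as

$$
h=A_0+\sum_jc_j|\zeta_j|
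$$

with $A_0$ affine. Merge terms whose $\zeta_j$ agree up to sign. Put $\epsilon^2=\mathbb E_Ph^2/\alpha$. It suffices to prove that $\|h\|_{L^2(\gamma_a)}\le\Gamma\epsilon$ whenever $\|a\|\le R$.

*Step 1: clusters.* Define $\operatorname{dist}(j,k)=\min_\pm\|\zeta_j\pm\zeta_k\|$. Let $\delta_0=c_0(mR)^{-2}$ for a small absolute constant $c_0$. A *cluster* is a connected component of the graph joining neurons at distance at most $\delta$, for some $0\le\delta\le\delta_0$. Under inclusion the clusters form a forest with at most $2m$ vertices, whose leaves are singletons.

For a root $\mathcal C$ put $\delta_{\mathcal C}=\delta_0$. For any other cluster let $\delta_{\mathcal C}$ be its distance from its complement. Every cluster is at distance at least $\delta_{\mathcal C}$ from the other neurons. The cluster and its parent, if it has one, have diameter at most $m\delta_{\mathcal C}$. Within each root, flip signs so that $\operatorname{dist}(j,k)=\|\zeta_j-\zeta_k\|$ and $w_j^\top w_k\ge\frac12$.

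Choose a representative $i(\mathcal C)\in\mathcal C$. Let $s_{\mathcal C}=\operatorname{sign}\zeta_{i(\mathcal C)}$ and $A_{\mathcal C}=\sum_{j\in\mathcal C}c_j\zeta_j$. Telescoping from each leaf to its root gives

$$
h-A_0=\sum_{\text{roots}}A_{\mathcal C}s_{\mathcal C}+\sum_{\text{other clusters}}A_{\mathcal C}\big(s_{\mathcal C}-s_{\operatorname{parent}(\mathcal C)}\big).
\tag{12}
$$

*Step 2: the pruning data control each cluster.* Fix $\mathcal C$, and write $i=i(\mathcal C)$ and $\delta=\delta_{\mathcal C}$. Decompose affine functions as $A=(\nabla A^\top w_i)\zeta_i+A^\perp$, where $A^\perp$ is constant along $w_i$. We claim that

$$
|\nabla A_{\mathcal C}^\top w_i|\le\Gamma\delta^{-3/2}\epsilon,\qquad\|A_{\mathcal C}^\perp\|\le\Gamma\delta^{-1/2}\epsilon.
\tag{13}
$$

By averaging, there is a point $x_0$ in the ball with $|\zeta_i(x_0)|\le1$ and $\|h\|_{L^2(\gamma_{x_0})}\le\epsilon$. Write $x\sim\gamma_{x_0}$ as $y+tw_i$ with $\zeta_i(y)=0$. The variables $y$ and $t$ are independent, and the density of $t$ is at least $c$ on $[-1,1]$. Each of the following events has probability at least $0.99$ over $y$.

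- We have $\int_{-1}^1h(y+tw_i)^2\,dt\le C\epsilon^2$. This is Markov's inequality.

- The zeros $t_j$ of the functions $\zeta_j$, $j\in\mathcal C$, on this line satisfy $|t_j|\le C(mR)^2\delta\le\frac12$. Indeed, $|t_j|\le2|\zeta_j^\perp(y)|$ and $\|\zeta_j^\perp\|=\|(\zeta_j-\zeta_i)^\perp\|\le4Rm\delta$. Apply Markov's inequality and a union bound.

- For all $j\in\mathcal C$ and $k\notin\mathcal C$ we have $|\zeta_k(y+t_jw_i)|\ge\eta$, where $\eta=c\delta/(mR)^2$. To see this, let $\mu=w_k^\top w_i/w_j^\top w_i$. The function $F=\zeta_k-\mu\zeta_j$ is constant along $w_i$ and equals $\zeta_k$ at the zero of $\zeta_j$. Since $\|F\|\ge\big||\mu|-1\big|$, we have $\delta\le\operatorname{dist}(j,k)\le4R\|F\|$. Apply (11) and a union bound.

Suppose all three events hold. Consider a connected component of $\bigcup_{j\in\mathcal C}(t_j-\eta,t_j+\eta)$. It contains no kink of a neuron outside $\mathcal C$. On its first and last subintervals of length $\eta$, the function $h$ is affine. These two affine functions differ by $2\sum c_j\zeta_j$, summed over the kinks in the component.

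By the first event, each of them has slope at most $C\eta^{-3/2}\epsilon$ and magnitude at most $C\eta^{-1/2}\epsilon$ on its subinterval. By the second, its value at $t=0$ is at most $\Gamma\delta^{-1/2}\epsilon$ in magnitude. Summing over the components proves the first bound in (13). It also gives $|A_{\mathcal C}^\perp(y)|\le\Gamma\delta^{-1/2}\epsilon$ with probability at least $0.97$. Inequality (11) then gives the second bound.

*Step 3: changing the distribution.* For a root, $\delta^{-1}\le\Gamma$, so (13) gives $\|A_{\mathcal C}\|_{L^2(\gamma_a)}\le\Gamma\epsilon$.

For another cluster, let $i'$ represent its parent. Its term in (12) vanishes unless $|\zeta_i|\le2|\zeta_{i'}^\perp|$, and $\|\zeta_{i'}^\perp\|\le\Gamma\delta$. Under $\gamma_a$, the variable $\zeta_i$ has density at most $1$ and is independent of the functions that are constant along $w_i$. Integrating over $\zeta_i$ first, the second moment of the term is at most

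$$
C|\nabla A_{\mathcal C}^\top w_i|^2\,\mathbb E|\zeta_{i'}^\perp|^3+C\,\mathbb E\big[(A_{\mathcal C}^\perp)^2|\zeta_{i'}^\perp|\big]\le\Gamma\epsilon^2 .
$$

The last inequality uses (13), Cauchy–Schwarz and Gaussian moment bounds. The powers of $\delta$ cancel.

Summing (12) gives $\|h-A_0\|_{L^2(\gamma_a)}\le\Gamma\epsilon$ for every $\|a\|\le R$. Take $a$ to be a point with $\|h\|_{L^2(\gamma_a)}\le\epsilon$, which exists by averaging. This yields $\|A_0\|\le\Gamma\epsilon$. Hence $\|h\|_{L^2(\gamma_a)}\le\Gamma\epsilon$ throughout the ball, and averaging the square over $a\sim Q_0$ completes the proof. ∎
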